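# Blockwise bootstrapped empirical process with a growing number of lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical process of the overlapping vectors $(X_i,\dots,X_{i+p-1})$ when $p$ tends to infinity with the sample size $n$. The underlying sequence is stationary and geometrically strong-mixing, with a continuous marginal distribution. The dimension and the overlap each contribute a factor $\sqrt p$, and the usual bounds multiply the two. We show that for $p=O(n^{1/3-\varepsilon})$ the sup-norm has exact order $\sqrt{p\log p}$, for every such sequence.

We then consider Künsch's bootstrap with a block length $l$ satisfying $(l+p)^2p^3=O(n^{1-\varepsilon})$. Almost surely it reproduces the probabilities of all bands, up to a widening by $o(\sqrt{p\log p})$, if and only if $l/p\to\infty$. In that case the bootstrap Kolmogorov band has the right width to first order.

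*AMS subject classifications.* Primary 62G09, 62G30; secondary 60G15, 62M10, 11K38.

*Key words and phrases.* Bootstrap, empirical process, growing dimension, overlapping vectors, star discrepancy, strong mixing.

## 1. Introduction

Many statistics of a time series depend on the joint law of $p$ consecutive observations. Künsch (1989) bootstraps them by forming the vectors $\mathbf X_i=(X_i,\dots,X_{i+p-1})$ and resampling blocks of $l$ consecutive vectors. Bühlmann (1994) justified this for the whole $p$-dimensional empirical process, almost surely, when $l\to\infty$ and $l=O(n^{1/2-\varepsilon})$. Naik-Nimbalkar and Rajarshi (1994) treated $p=1$. Other index classes and weaker dependence conditions were considered by Bühlmann (1995), Radulović (1996) and Peligrad (1998).

In this theory $p$ is fixed, although no fixed $p$ determines the law of a general stationary sequence. We ask how many lags a block of length $l$ can carry.

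One must first know the size of the empirical process when $p\to\infty$. For independent uniform points in $[0,1]^p$, its sup-norm has order $\sqrt p$ [Heinrich, Novak, Wasilkowski and Woźniakowski (2001), Doerr (2014)]. Overlapping vectors from an i.i.d. sequence split into $p$ samples of independent vectors, which gives the bound $O(p)$. The loss looks genuine, because a single value of the process can now have standard deviation of order $\sqrt p$. Maximal inequalities for mixing data, such as those of Dedecker, Kroll, Merlevède and Wendler (2026), multiply this standard deviation by the square root of an entropy of order at least $p$. They therefore give nothing smaller.

We prove that the true order is $\sqrt{p\log p}$, under geometric mixing and for $p=O(n^{1/3-\varepsilon})$. No nondegeneracy condition is needed beyond continuity of the marginal. To our knowledge the result is new even for i.i.d. observations, where it gives the order of the star discrepancy of overlapping $p$-tuples. Such tuples are studied for fixed $p$ by Tribble and Owen (2008) and Alhakim (2026). Growing windows occur in the theory of sliding block estimators [Bücher and Segers (2018), Drees and Neblung (2021)], but for much smaller classes of functions, such as functions of the window maximum.

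The logarithm has a spectral origin. Thresholds that vary periodically with the lag detect chance periodicities among the large observations, and there are polynomially many frequencies to try. The same mechanism gives a random Toeplitz matrix a norm of order $\sqrt{p\log p}$ [Meckes (2007)]. Our main task is to show that interactions of higher order yield nothing larger.

For the bootstrap the answer is that $l/p\to\infty$ is necessary and sufficient, in the sense and range given in Theorem 2. High-dimensional Gaussian approximation [Chernozhukov, Chetverikov and Kato (2013); for mixing data, Chang, Chen and Wu (2024)] does not settle this by itself. The bootstrap covariance has a bias of order $p^2/l$, and an entrywise comparison of covariances requires $l\gg p^2$.

## 2. Preliminaries and results

Throughout we assume the following.

**(A)** $\{X_i\}_{i\in\mathbb Z}$ is stationary and real valued, its marginal distribution is continuous, and its strong-mixing coefficients satisfy $\alpha(i)\le e^{-\gamma i}$, $i\ge1$, for some $\gamma>0$.

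By the probability integral transformation we take $X_i$ uniform on $[0,1]$. For $t\in E^p=[0,1]^p$ put
$$I_i(t)=1[\mathbf X_i\le t],\qquad G(t)=EI_1(t),\qquad W_n(t)=n^{-1/2}\sum_{i=1}^n\big(I_i(t)-G(t)\big).$$
Let $k_n=\lfloor n/l\rfloor$, and let $S_1,\dots,S_{k_n}$ be independent and uniform on $\{0,\dots,n-l\}$ under the resampling measure $P^*$. The bootstrapped process is
$$W_n^*(t)=(k_nl)^{-1/2}\sum_{r=1}^{k_n}\sum_{i=S_r+1}^{S_r+l}\big(I_i(t)-\mu_n^*(t)\big),$$
where $\mu_n^*$ is determined by $E^*W_n^*=0$. The norm $\|\cdot\|$ is the sup-norm for processes and the Hilbert norm for elements of a Hilbert space. We set
$$\rho=\sqrt{p\log p}.$$
Constants $C$ depend at most on $\gamma$, and $p$ is always sufficiently large. Finally, for $\theta\ge0$ define $c(\theta)\ge0$ by
$$c(\theta)^2=e^{-1}\int_0^1(1-\theta x)_+\,\kappa(1-x)\,dx,\qquad \kappa(y)=2\int_0^{1/2}e^{yz}\,dz-e^{y/4}.$$
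By Jensen's inequality $\kappa(y)>0$ for $y>0$. Hence $c$ is positive and strictly decreasing.

**THEOREM 1.** *Assume* (A), *$p\to\infty$ and $p=O(n^{1/3-\varepsilon})$ for some $\varepsilon>0$. Then*
$$P\big[\tfrac12c(0)\,\rho\le\|W_n\|\le C\rho\big]\to1 .$$

Since the index set changes with $n$, there is no limit process, and we compare laws through bands. A *band* is a set
$$\mathcal B=\{x:\ f_1(t)\le x(t)\le f_2(t)\text{ for all }t\in T_0\},$$
where $T_0\subset E^p$ is finite or countable and $f_1,f_2$ are arbitrary functions with values in $[-\infty,\infty]$. Its widening $\mathcal B^\delta$ has boundaries $f_1-\delta$ and $f_2+\delta$. We write $U_n\approx V_n$ if, for every $\eta>0$ and all large $n$,
$$P[U_n\in\mathcal B]\le P[V_n\in\mathcal B^{\eta\rho}]+\eta\qquad\text{for all bands }\mathcal B,$$
and the same holds with $U_n$ and $V_n$ interchanged. For $W_n^*$ the probability is $P^*$, with the data held fixed. The relation is transitive, and it holds whenever $\|U_n-V_n\|=o_P(\rho)$. By Theorem 1, it allows exactly the errors that are negligible compared with the size of $W_n$.

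**THEOREM 2.** *Assume* (A), *$p\to\infty$ and $(l+p)^2p^3=O(n^{1-\varepsilon})$ for some $\varepsilon>0$.*

(a) *If $l/p\to\infty$, then $W_n^*\approx W_n$ almost surely.*

(b) *There are nonrandom finite sets $\mathcal T_p\subset E^p$ such that*
$$\rho^{-1}\max_{\mathcal T_p}|W_n|=c(0)+o_P(1),\qquad \rho^{-1}\max_{\mathcal T_p}|W_n^*|=c(p/l)+o_{P^*}(1)\quad\text{almost surely}.$$

*In particular, $W_n^*\approx W_n$ has probability one if $l/p\to\infty$, and probability zero otherwise.*

REMARK. For bounded $p$ the growth condition would reduce to Bühlmann's $l=O(n^{1/2-\varepsilon})$. We do not claim that the upper restrictions on $p$ and $l$ are optimal. By (b), if $l=O(p)$, the bootstrap band of constant width on $\mathcal T_p$ has coverage tending to zero at every fixed nominal level.

The proofs occupy Sections 3–5. They use the centered Gaussian processes $B_l$, $1\le l\le\infty$, with covariances
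$$\Gamma_l(s,t)=\sum_{d\in\mathbb Z}(1-|d|/l)_+\operatorname{Cov}\big(I_0(s),I_d(t)\big).$$

## 3. The Gaussian processes at periodic thresholds

We use Dudley's entropy bound, Gaussian concentration and the Sudakov–Fernique inequality in their standard forms [see Boucheron, Lugosi and Massart (2013)].

**LEMMA 1.** (a) *Let $\xi_1,\dots,\xi_r$ be bounded by $1$ in modulus and depend on successive intervals of the sequence at distances at least $i$. Then $|E\prod\xi_j-\prod E\xi_j|\le4r\alpha(i)$.*

(b) *Let $\{\xi_i\}$ be stationary and centered, with $|\xi_i|\le A$ and mixing coefficients $\alpha_\xi$. Let $m\le n$ and $\sigma^2=m^{-1}E(\xi_1+\dots+\xi_m)^2$. For $x\ge1$,*
$$P\Big[\Big|\sum_{i=1}^n\xi_i\Big|>C\big(\sigma\sqrt{nx}+mAx\big)\Big]\le4e^{-x}+Cn\alpha_\xi(m).$$

(c) *Let $U,V$ be centered Gaussian processes on a finite set $T$ with $E(U_s-U_t)^2\le E(V_s-V_t)^2+\delta$. Then $E\max U\le E\max V+\sqrt{\delta\log|T|}$.*

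PROOF. Part (a) is the covariance inequality, iterated.

For (b) [cf. Liebscher (1996)], form sums of $m$ consecutive terms, discard the incomplete one, and treat odd and even sums separately. By Rio (2017), Lemma 5.2, each sum can be replaced by a copy independent of its predecessors, with $L_1$-error at most $CmA\alpha_\xi(m)$. Apply Markov's inequality at level $mA$ to the total error, and Bernstein's inequality to the copies.

For (c), add independent $N(0,\delta/2)$ variables to $V$ and use the Sudakov–Fernique inequality. □

Write $|s-t|=\max_j|s_j-t_j|$, and let $T=E^p\cap p^{-8}\mathbb Z^p$. Then $\log(2|T|)\le9p\log p$.

**LEMMA 2.** *Uniformly in $l$ and $t$,*
$$\operatorname{Var}B_l(t)\le Cp,\qquad E\sup_{|s-t|\le p^{-8}}|B_l(s)-B_l(t)|\le C.$$
*For $l\ge2p$, uniformly on $E^p\times E^p$,*
$$\Gamma_l=(1-2p/l)\,\Gamma_\infty+(2p/l)\,\Gamma_{2p}+O(e^{-\gamma p}).\tag{1}$$

PROOF. Covariances at lags $|d|\ge p$ are $O(e^{-\gamma(|d|-p)})$. This gives the variance bound. It also gives (1), because the weights on the two sides agree for $|d|\le2p$.

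All autocovariances of $I_i(s)-I_i(t)$ are at most $p|s-t|$ in modulus. Taking geometric means of the two bounds, we get $E(B_l(s)-B_l(t))^2\le Cp^{3/2}|s-t|^{1/2}$. By Dudley's bound, the expected supremum is at most
$$C\int_0^{Cp^{-5/4}}\sqrt{p\log(Cp/x)}\,dx\le C.\qquad\square$$

By concentration, the supremum of $B_l$ or of $|B_l|$ over any set therefore differs from its mean by $O_P(\sqrt p)=o_P(\rho)$.

**LEMMA 3.** *There are sets $\mathcal T_p$ of $M=\lfloor p^{1/4}\rfloor$ points such that, uniformly in $1\le l\le\infty$,*
$$\rho^{-1}\max_{\mathcal T_p}|B_l|=c(p/l)+o_P(1).$$

PROOF. We begin with the blocking argument of Leadbetter (1974). Let $h=\lfloor p^{1/8}\rfloor$ and $h'=\lfloor p^{1/16}\rfloor$. By continuity there is a level $\tau$ with $P[\max_{j\le h}X_j>\tau]=h/p$. An interval of length $h$ contains $\lfloor h/2h'\rfloor$ intervals of length $h'$ separated by gaps of length $h'$. So Lemma 1(a) gives $P[\max_{j\le h'}X_j>\tau]\le Ch'/p$.

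Let $D\subset\mathbb Z$ be a union of at most $8M^3$ intervals, with $|D|\le2p$. Tile each interval by pairs of blocks of lengths $h$ and $h'$, leaving a remainder shorter than $2h$. The probability of an exceedance in a short block or in a remainder is $O(h'/h+M^3h/p)=o(1)$. There are $|D|/h+o(p/h)$ long blocks. Hence Lemma 1(a) yields, uniformly in $D$,
$$P\big[\max_{j\in D}X_j\le\tau\big]=e^{-|D|/p}+o(1).\tag{2}$$

Let $\chi$ be the indicator of $[0,\frac12)+\mathbb Z$. For $r\in\{M^3+iM:1\le i\le M\}$ put $D_r=\{1\le j\le p:\chi(rj/p)=1\}$. Let $t^r$ have coordinates $\tau$ on $D_r$ and $1$ elsewhere. These points form $\mathcal T_p$. Since $|D_r|/p\to\frac12$, (2) gives for $|d|\le p$
$$\operatorname{Cov}\big(I_0(t^r),I_d(t^{r'})\big)=e^{-1}\big(e^{|D_r\cap(D_{r'}+d)|/p}-1\big)+o(1).$$

Put $x=d/p$. The exponent equals $\int\chi(ry)\chi(r'(y-x))\,dy+O(M^3/p)$, where the integral is over $[0,1]\cap[x,1+x]$. For fixed integers $(j,j')\ne(0,0)$ we have $|jr+j'r'|\to\infty$ uniformly, except when $r=r'$ and $j=-j'$. Approximate $\chi$ in $L_2$ by trigonometric polynomials. Up to a uniform $o(1)$, the exponent is then
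$$\frac{1-|x|}{4}\quad\text{if }r\ne r',\qquad (1-|x|)\big(\tfrac12-\operatorname{dist}(rx,\mathbb Z)\big)\quad\text{if }r=r'.$$

Now sum over $d$ with weights $(1-|x|p/l)_+$. Lags $|d|>p$ contribute $O(1)$. The Riemann sums may be replaced by integrals because the integrands have variation $O(M^3)=o(p)$. Over each period, $\frac12-\operatorname{dist}(rx,\mathbb Z)$ is uniformly distributed on $[0,\frac12]$, and the weights have variation at most $2$. Thus, uniformly in $l$ and $r\neq r'$,
$$E\big(B_l(t^r)-B_l(t^{r'})\big)^2=4p\big(c(p/l)^2+o(1)\big).$$
Compare in both directions, by Lemma 1(c), with $M$ independent $N(0,2p\,c(p/l)^2)$ variables. This gives $E\max_{\mathcal T_p}B_l=(c(p/l)+o(1))\rho$. Concentration and symmetry finish the proof. □

## 4. The supremum of the Gaussian processes

Fix integers $b$ and $R$ with
$$\log\log p\le b\le p,\qquad\alpha:=\alpha(b)\le p^{-6},\qquad 1\le R\le4q,\quad\text{where }q=\lceil p/b\rceil.\tag{3}$$
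Put $Z_k=(X_{kb+1},\dots,X_{kb+b})$. Let $g$ be an isonormal Gaussian process on $H=L_2(P)$. We shall bound
$$V(t)=R^{-1/2}\sum_{d=0}^{R-1}g\big(I_{1+db}(t)\big),\qquad t\in T.$$
The covariances of $V$ are sums of probabilities that no exceedance occurs. We first show how such a probability changes with the thresholds.

Consider finitely supported sequences $x=(x_k)$ in which $x_k$ is a $[0,1]$-valued function of $Z_k$. Define
$$|x|=\sum_kEx_k,\qquad\Pi(x)=E\prod_k(1-x_k),\qquad\Lambda(x)=\sum_kE\big[x_k(1-x_{k+1})(1-x_{k+2})\big],$$
$$\mathcal E(x,y)=\sum_kE|x_k-y_k|\sum_{|i-k|\le2}E(x_i+y_i).$$
The quantity $\Lambda$ counts clusters of exceedances, as in O'Brien (1987). The Poisson approximation $\Pi\simeq e^{-\Lambda}$ is too crude for us, and we need a relative form of it.

**LEMMA 4.** *Let $x,y$ be sequences of indicators supported on a common set of at most $2q$ indices, with $|x|,|y|\ge m$. Put $\Delta=\Lambda(y)-\Lambda(x)$ and $\mathcal E=\mathcal E(x,y)$. Then*
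$$|\Pi(y)-\Pi(x)(1-\Delta)|\le Ce^{-m/8}(\Delta^2+\mathcal E)+Cq^2\alpha .$$

PROOF. Keeping only the even or only the odd factors, we get from Lemma 1(a), for every $z$ with this support,
$$\Pi(z)\le e^{-|z|/2}+Cq\alpha.\tag{4}$$
As $|\Delta|\le2q$, this settles the cases $|\Delta|>1$ and $\mathcal E>1$. So assume $|\Delta|\le1$ and $\mathcal E\le1$.

Let $z=z(\theta)$, $0\le\theta\le2$, move linearly from $x$ to $x\wedge y$ and then to $y$. A dot denotes $d/d\theta$. Then $|\dot z_k|\le|x_k-y_k|$, $z_k\le x_k+y_k$, and
$$\dot\Pi=-\sum_kE\Big[\dot z_k\prod_{i\ne k}(1-z_i)\Big].$$
Put
$$N_k=(1-z_{k-1})(1-z_{k+1}),\qquad O_k=\prod_{|i-k|>2}(1-z_i),\qquad O_k'=\prod_{|i-k|>3}(1-z_i).$$
We change the $k$th term in three steps.

1. Deleting the factors with $i=k\pm2$ costs at most $E[|\dot z_k|(z_{k-2}+z_{k+2})O'_k]$.
2. What remains is $E[\dot z_kN_k]\,EO_k+O(\alpha)$.
3. We replace $EO_k$ by $\Pi(z)$, using $0\le EO_k-\Pi(z)\le\sum_{|i-k|\le2}E[z_iO_k']$.

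Each error term is the expectation of a product over at most four separated intervals, so it factorizes up to $O(\alpha)$. Also $EO'_k\le Ce^{-|z|/2}+Cq\alpha$ by (4). Hence
$$\dot\Pi=-\Pi\sum_kE[\dot z_kN_k]+O\big(\mathcal Ee^{-|z|/2}+q\alpha\big).$$
Direct differentiation gives
$$\begin{aligned}\dot\Lambda&=\sum_kE\big[\dot z_k\{N_k-z_{k+2}(1-z_{k+1})-z_{k-2}(1-z_{k-1})\}\big]\\&=\sum_kE[\dot z_kN_k]+O(\mathcal E+q\alpha).\end{aligned}\tag{5}$$
With $D=\Lambda(y)-\Lambda(z)$ we conclude that
$$\Big|\frac d{d\theta}\big(\Pi(z)e^{-D}\big)\Big|\le Ce^{-D}\big(\mathcal Ee^{-|z|/2}+q\alpha\big).\tag{6}$$

The last sum in (5) is nonpositive on the first leg of the path and nonnegative on the second. Since $|\Delta|\le1$, it follows that $D\ge-C$ throughout.

Next, with $e_k=y_k(1-y_{k+1})(1-y_{k+2})$, indicators satisfy $y_k\le e_k+e_{k+1}+y_k(y_{k+2}+y_{k+3})$. Therefore
$$|y|\le2\Lambda(y)+2\sum_k(Ey_k)^2+C.$$
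Moreover $\sum(Ey_k)^2\le\sum(Ez_k)^2+2\mathcal E\le|z|+2$ and $\Lambda(z)\le|z|$. So $m\le2D+4|z|+C$, and hence $D+|z|/2\ge m/8-C$.

Integrating (6) now gives $|\Pi(y)-\Pi(x)e^{-\Delta}|\le C(\mathcal Ee^{-m/8}+q\alpha)$. The lemma follows from $|e^{-\Delta}-1+\Delta|\le\Delta^2$ and (4). □

Set $t_j=1$ for $j\notin\{1,\dots,p\}$, and define
$$A_k(t)=\{z\in[0,1]^b:z_j>t_{kb+j}\text{ for some }j\},\qquad u_k(t)=P[Z_0\in A_k(t)],$$
$$a_k^r(t)=1\big[Z_i\in A_{k+i}(t)\text{ for some }0\le i<r\big],\qquad r=1,2,3.$$
The sequence $a^r(t)=(a_k^r(t))_k$ lies in $\mathcal H=\ell_2(\mathbb Z;H)$ and is supported on $-2\le k<q$. With $\lambda(t)=\sum_ku_k(t)$ we have $\|a^r(t)\|^2\le3\lambda(t)$. Let $\mathcal K$ be the finite subset of the unit ball of $H$ consisting of all
$$a_k^r(t)\big/\big(\|a_k^r(t)\|^2+1/q\big)^{1/2},\qquad t\in T,\ k\in\mathbb Z,\ r\le3.$$

**LEMMA 5.** *For $0<\delta\le1$, the set $\mathcal K$ is covered by $(2/\delta)^{Cb}$ balls of radius $\delta$. Consequently, if $\zeta$ is a random linear functional on the span of $\mathcal K$ with $Ee^{\zeta(x)}\le e^{\sigma^2\|x\|^2/2}$, then $E\max_{\mathcal K}\zeta^2\le C\sigma^2b$.*

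PROOF. We combine the sampling argument of Dudley (1978) with a count of small traces, in the manner of Clarkson and Shor (1989). Each $a_k^r(t)$ is the indicator that $(X_1,\dots,X_D)$, $D=3b$, lies outside a lower orthant. Suppose that $M$ such sets have probabilities at most $u\le4$, and that their symmetric differences have probabilities at least $\delta^2u$.

Draw $N=\lceil2\log(2M)/(\delta^2u)\rceil$ independent copies of $(X_1,\dots,X_D)$. With probability at least $\frac78$ the sets have distinct traces on the sample. By Markov's inequality, with probability at least $\frac12$, at least half of the traces have at most $h=\lfloor4Nu\rfloor$ points.

A trace is determined by the numbers $h_j$, $j\le D$, of points whose first exceedance is in coordinate $j$. Indeed, once the earlier points are removed, the possible sets at step $j$ are nested. Hence
$$M/2\le\binom{h+D}{D}\le\{e(1+h/D)\}^D.$$
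For $y=D^{-1}\log(2M)$ this implies $y\le3+\log(17+8y/\delta^2)$, so $y\le C\log(2/\delta)$.

Now group the indicators $a$ according to $u/2\le\|a\|^2+1/q<u$, where $u=2^j/q$. On each group the normalization is Lipschitz with constant $Cu^{-1/2}$. There are at most $C\log p\le Ce^b$ groups, which gives the covering bound. The last assertion is Dudley's bound. □

Let $(\Theta a)_k=a_{k-1}$ and $\hat a(\omega)=\sum_ka_ke^{\mathrm ik\omega}$ for $a\in\mathcal H$. For $1\le j\le R$, let $P_j$ be the orthogonal projection of $\mathcal H$ that restricts $\hat a$ to
$$J_j=\{\omega:(j-1)\pi/R\le|\omega|<j\pi/R\}.$$
For $y\in\mathcal H$ define the seminorm
$$\|y\|_{\mathcal K}=\Big(\sum_{k=-2}^{q-1}\max_{x\in\mathcal K}\langle y_k,x\rangle^2\Big)^{1/2}\le\|y\|.$$
Write $x^{[k]}$ for the sequence with $x$ in place $k$ and zeros elsewhere. Let $\mathcal H_j$ be the span of the vectors $P_jx^{[k]}$ with $x\in\mathcal K$ and $-2\le k<q$. These spaces are finite dimensional and mutually orthogonal.

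The next lemma shows that the cost of choosing frequencies adds to the cost of choosing thresholds.

**LEMMA 6.** *If $g_j$ are independent standard Gaussian vectors in $\mathcal H_j$, then*
$$E\sup_{\sum\beta_j^2\le1}\Big\|\sum_{j=1}^R\beta_jg_j\Big\|_{\mathcal K}\le C\sqrt{qb/R+\log(2R)}.$$

PROOF. Rounding toward zero shows that the points of the unit ball with coordinates in $(2\sqrt R)^{-1}\mathbb Z$ form a $\frac12$-net. At the cost of a factor $2$ we maximize over this net. Let $\beta$ be a measurable maximizer.

Order the indices so that $|\beta_{j_1}|\ge\dots\ge|\beta_{j_R}|$, and put $w_i=\beta_{j_i}$, $\sigma_i=(j_i,w_i)$ and $\zeta_i=g_{j_i}$. Reveal $\sigma_1,\zeta_1,\sigma_2,\zeta_2,\dots$ in this order, and let $\mathcal F_i$ be the information available just before $\zeta_i$. Let $\pi_i$ be the conditional probability of the observed $\sigma_i$, given its predecessors. Let $\varphi_i$ be the conditional density of $\zeta_i$ given $\mathcal F_i$, relative to the standard Gaussian measure on $\mathcal H_{j_i}$ and evaluated at $\zeta_i$.

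Fix values of $\sigma_1,\dots,\sigma_r$. The probability that they occur and that $(\zeta_1,\dots,\zeta_r)$ falls in a given set is at most the Gaussian measure of that set. Thus the densities exist, and
$$\prod_{i\le r}\pi_i\varphi_i\le1\quad\text{almost surely, for every }r.$$
Take logarithms, multiply by $w_r^2-w_{r+1}^2\ge0$, where $w_{R+1}=0$, and sum over $r$. This gives
$$\sum_iw_i^2\log\varphi_i\le\sum_iw_i^2\log(1/\pi_i)\le\log\sum_i1/\pi_i .$$
Each $\sigma_i$ has at most $5R^{3/2}$ values, so $E(1/\pi_i)\le5R^{3/2}$. Since $w_i$ is $\mathcal F_i$-measurable, the conditional relative entropies $D_i=E[\log\varphi_i\mid\mathcal F_i]$ satisfy
$$E\sum_iw_i^2D_i\le C\log(2R).\tag{7}$$

By Talagrand (1996), a law with relative entropy $D$ with respect to a standard Gaussian measure can be coupled to that measure with mean square distance at most $2D$. Apply this conditionally at each step, using fresh randomization. We obtain vectors $\zeta_i'$ that are standard Gaussian in $\mathcal H_{j_i}$ given $\mathcal F_i$ and $\zeta_1',\dots,\zeta_{i-1}'$, and that satisfy $E[\|\zeta_i-\zeta_i'\|^2\mid\mathcal F_i]\le2D_i$. By orthogonality and (7),
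$$E\Big\|\sum_iw_i(\zeta_i-\zeta_i')\Big\|^2\le C\log(2R).$$

It remains to bound $y=\sum_iw_i\zeta_i'$. For $x$ in the span of $\mathcal K$ we have $\|P_jx^{[k]}\|^2=\|x\|^2/R$ for every $j$. So $\langle y_k,x\rangle$ is a sum of conditionally Gaussian martingale differences, with total conditional variance at most $\|x\|^2/R$. Hence $Ee^{\langle y_k,x\rangle}\le e^{\|x\|^2/(2R)}$, and Lemma 5 gives $E\|y\|_{\mathcal K}^2\le Cqb/R$. □

**LEMMA 7.** *Under* (3), $E\max_T|V|\le C\sqrt{qb+R\log p}$.

PROOF. If $\lambda(t)\ge8\log p$, then $\operatorname{Var}V(t)\le RG(t)\le Cp^{-3}$ by (4), and these points contribute $O(1)$. We cover the others by the shells
$$T(m)=\{t\in T:m\le\lambda(t)<m+1\},\qquad0\le m<8\log p.$$
On $T(m)$ we have $G(t)\le Ce^{-m/2}$. Fix $m$ and $s,t\in T(m)$, and put $h^r=a^r(s)-a^r(t)$.

(i) *Expansion of the increments.* For a lag $d$ let $x_k^{st}=1[Z_k\in A_k(s)\cup A_{k-d}(t)]$. Then $\Pi(x^{st})=E[I_1(s)I_{1+db}(t)]$, and
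$$E\big(V(s)-V(t)\big)^2=\sum_{|d|<R}\Big(1-\frac{|d|}R\Big)\big\{\Pi(x^{ss})+\Pi(x^{tt})-\Pi(x^{st})-\Pi(x^{ts})\big\}.\tag{8}$$
On pairs $a=(a^2,a^3)$ define the bilinear form
$$K_d(a,\tilde a)=\langle a^3,\Theta^d\tilde a^3\rangle-\langle a^2,\Theta^d\tilde a^2\rangle,$$
and put $Q(t)=K_0(a(t),a(t))$. For indicators,
$$x_k(1-x_{k+1})(1-x_{k+2})=\max(x_k,x_{k+1},x_{k+2})-\max(x_{k+1},x_{k+2}).$$
Stationarity and inclusion–exclusion therefore give
$$\Lambda(x^{st})=Q(s)+Q(t)-K_d(a(s),a(t)).$$
Write $\Delta^{st}=\Lambda(x^{st})-\Lambda(x^{ss})$, and likewise $\Delta^{ts}$ and $\Delta^{tt}$. With $Q'=Q(t)-Q(s)$,
$$\Delta^{st}=Q'+K_d(a(s),h),\qquad\Delta^{ts}=Q'+K_d(h,a(s)),$$
$$\Delta^{tt}=2Q'+K_d(h,a(s))+K_d(a(t),h).$$
In particular $\Delta^{st}+\Delta^{ts}-\Delta^{tt}=K_d(h,h)$. Apply Lemma 4 three times with $x=x^{ss}$. The braces in (8) then equal $\Pi(x^{ss})K_d(h,h)$, up to the three errors of that lemma.

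(ii) *The main term and the terms $\Delta^2$.* If $f$ is a trigonometric polynomial of degree at most $2R$, Bernstein's inequality $\int|f'|\le2R\int|f|$ gives
$$\sum_j\sup_{J_j}|f|\le\frac R\pi\int_{-\pi}^\pi|f|+\int_{-\pi}^\pi|f'|\le CR\int_{-\pi}^\pi|f|.\tag{9}$$
The polynomial
$$f_s(\omega)=R^{-1}E\Big|\sum_{d=0}^{R-1}I_{1+db}(s)e^{\mathrm id\omega}\Big|^2$$
is nonnegative and has mean value $G(s)$. By Parseval's identity,
$$\begin{aligned}\sum_{|d|<R}\Big(1-\frac{|d|}R\Big)\Pi(x^{ss})K_d(h,h)&=\frac1{2\pi}\int_{-\pi}^{\pi} f_s\,\big(\|\hat h^3\|^2-\|\hat h^2\|^2\big)\\&\le\sum_j\|P_jh^3\|^2\sup_{J_j}f_s.\end{aligned}\tag{10}$$
Next, for all $y,y'\in\mathcal H$,
$$\sum_{|d|<R}\langle y,\Theta^dy'\rangle^2\le CR\sum_j\|P_jy\|^2\|P_jy'\|^2.\tag{11}$$
To see this, let $\psi(\omega)=\sum_{|d|<R}\psi_de^{\mathrm id\omega}$ with $\sum\psi_d^2=1$. Then
$$\Big|\sum_d\psi_d\langle y,\Theta^dy'\rangle\Big|\le\sum_j\sup_{J_j}|\psi|\,\|P_jy\|\,\|P_jy'\|.$$
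Now use the Cauchy–Schwarz inequality and (9) with $f=|\psi|^2$, and maximize over $\psi$.

Define
$$\nu_j(t)=e^{m/2}R^{-1}\sup_{J_j}f_t+\|P_ja^2(t)\|^2+\|P_ja^3(t)\|^2 .$$
By (9), $\sum_j\nu_j(t)\le C(m+1)$.

(iii) *The terms $\mathcal E$.* Put $\bar u_k=\sum_{|i-k|\le2}u_i$ and $w_k=\bar u_k(s)+\bar u_k(t)$. In each application of Lemma 4 we have $E|x_k-y_k|\le\|h_k^1\|^2+\|h^1_{k-d}\|^2$. Therefore
$$\mathcal E\le C\sum_k\|h_k^1\|^2(w_k+w_{k-d}+w_{k+d}).$$
We sum this over $d$, using $\sum_kw_k\le10(m+1)$. Put $v_k(t)=\bar u_k(t)+(m+1)/R$. Together with (8), (10) and (11), we obtain
$$\begin{aligned}E\big(V(s)-V(t)\big)^2\le CRe^{-m/8}\Big\{&\sum_{r=2,3}\sum_j\big(\nu_j(s)+\nu_j(t)\big)\|P_jh^r\|^2\\&+\sum_{k=0}^{q-1}\big(v_k(s)+v_k(t)\big)\|h_k^1\|^2+Q'^2\Big\}+Cp^{-3}.\end{aligned}\tag{12}$$

(iv) *Comparison.* The weights in (12) depend on $s$ and $t$. We absorb them into the comparison process, a device used for random matrices by van Handel (2017). If $\nu\ge\|a\|^2$ and $\tilde\nu\ge\|\tilde a\|^2$, then
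$$(\nu+\tilde\nu)\|a-\tilde a\|^2\le4\big\|\sqrt\nu\,a-\sqrt{\tilde\nu}\,\tilde a\big\|^2+4(\nu-\tilde\nu)^2.\tag{13}$$
Indeed, for $\nu\ge\tilde\nu$,
$$\sqrt\nu\,\|a-\tilde a\|\le\|\sqrt\nu\, a-\sqrt{\tilde\nu}\,\tilde a\|+(\sqrt\nu-\sqrt{\tilde\nu})\sqrt{\tilde\nu},$$
and the last term is at most $\nu-\tilde\nu$.

Take two families $(g_j^2)$ and $(g_j^3)$ as in Lemma 6, isonormal processes $g_k'$ on $H$, and standard normal variables $\xi_j,\xi_k'$, all independent. Set
$$\begin{aligned}Y(t)={}&\sum_{r=2,3}\Big\langle\sum_j\sqrt{\nu_j(t)}\,g_j^r,\,a^r(t)\Big\rangle+\sum_{k=0}^{q-1}\sqrt{v_k(t)}\,g_k'\big(a_k^1(t)\big)\\&+\sum_{j=1}^R\xi_j\nu_j(t)+\sum_{k=0}^{q-1}\xi_k'\bar u_k(t)+\xi_0Q(t).\end{aligned}$$
By (13), the braces in (12) are at most $4E(Y(s)-Y(t))^2$.

Write $a_k^r(t)=c_kx_k$ with $x_k\in\mathcal K$ and $\sum_{k=-2}^{q-1}c_k^2\le C(m+1)$. By the Cauchy–Schwarz inequality and Lemma 6, the first term of $Y$ has expected maximum at most $C(m+1)\sqrt{qb/R+\log p}$.

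With $U_k=\max_{\mathcal K}|g_k'|$, the second term is at most
$$C(m+1)\Big(\max_kU_k^2+R^{-1}\sum_kU_k^2\Big)^{1/2}.$$
Here $EU_k^2\le Cb$ by Lemma 5, and $E\max_kU_k^2\le C(b+\log p)$ by concentration.

The remaining terms are at most $C(m+1)$ times the largest of the $|\xi_j|$ and $|\xi_k'|$. Since $b\le4qb/R$, we arrive at
$$E\max_{T(m)}Y\le C(m+1)\sqrt{qb/R+\log p}.$$

For any $t\in T(m)$ we have $E\max_{T(m)}|V|\le E|V(t)|+2E\max_{T(m)}V$ and $E|V(t)|\le C\sqrt R\,e^{-m/4}$. So Lemma 1(c) yields
$$E\max_{T(m)}|V|\le C(m+1)e^{-m/16}\sqrt{qb+R\log p}+Cp^{-1}\sqrt{\log p}.$$
Summing over $m$ completes the proof. □

**LEMMA 8.** *If $b$ satisfies* (3) *and $l\le4p$, then $E\|B_l\|\le C\sqrt{pb+l\log p}$. Moreover, $E\|B_l\|\le C\rho$ for all $1\le l\le\infty$.*

PROOF. By Lemma 2 it suffices to maximize over $T$. We may take
$$B_l(t)=l^{-1/2}\sum_{i=1}^lg(I_i(t))-l^{1/2}G(t)g(1).$$
Split the sum by residues modulo $b$. A class of size $R\le\lceil l/b\rceil$ contributes a copy of $\sqrt{R/l}\,V$, and the factors $\sqrt{R/l}$ add up to at most $\sqrt b$. Lemma 7 gives the bound $C\{qb^2+(l+b)\log p\}^{1/2}$. This proves the first assertion, since $qb\le2p$.

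With $b=\lceil C\log p\rceil$ we get $E\|B_l\|\le C\rho$ for $l\le4p$. By (1), $\Gamma_\infty+\Gamma_{2p}=2\Gamma_{4p}+O(e^{-\gamma p})$. So Lemma 1(c), applied on $T\times\{-1,1\}$, extends the bound to $B_\infty$. A second application of (1) and Lemma 1(c) extends it to all $l\ge2p$. □

## 5. Gaussian approximation of the empirical and bootstrapped processes

Let $\pi$ round every coordinate down to a multiple of $n^{-5}$, and let $\widetilde T=\pi(E^p)$. Then $\log(2|\widetilde T|)\le Cp\log n$. Under the conditions of either theorem, Lemma 2 gives $E\|B_l-B_l\circ\pi\|\le C$.

**LEMMA 9.** *Let $p=O(n^{1/3})$ and $l\le n/2$. Almost surely, $\|W_n-W_n\circ\pi\|\to0$ and $\|W_n^*-W_n^*\circ\pi\|=o_{P^*}(1)$.*

PROOF. Divide $(0,1]$ into cells of length $n^{-5}$. The probability that two of $X_1,\dots,X_{2n}$ at distance at least $C\log n$ share a cell is at most $4n^7\{n^{-10}+n^{-\gamma C}\}$. This is summable for large $C$. So eventually each cell contains $O(\log n)$ of these observations. Then, uniformly in $t$, we have $I_i(t)\ne I_i(\pi t)$ for only $O(p\log n)$ indices $i\le n$. Also $|G(t)-G(\pi t)|\le pn^{-5}$. The first claim follows.

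For the second, write $W_n^*=(k_nl)^{-1/2}\sum_i(M_i-E^*M_i)I_i$, where $M_i$ is binomial with mean at most $2$. Since $P^*[\max_iM_i>\log n]\to0$, the difference is $O_{P^*}(pn^{-1/2}\log^2n)$. □

We smooth bands as in Chernozhukov, Chetverikov and Kato (2013). Restrict the processes to a finite set and append their negatives. A nontrivial band then has the form $\{x:x_j\le c_j\text{ for all }j\}$, with finite $c_j$, in dimension at most $e^L$, say, where $L\ge1$.

Fix $\eta>0$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\beta=L/(\eta\rho)$, put
$$f(x)=\vartheta\Big(L^{-1}\log\sum_je^{\beta(x_j-c_j)}\Big).$$
Then $1_{\mathcal B}\le f\le1_{\mathcal B^{2\eta\rho}}$. For $r\le3$, the partial derivatives of order $r$ are dominated by $CL^{-1}\beta^r$ times sums of products of the weights $e^{\beta(x_j-c_j)}/\sum_ie^{\beta(x_i-c_i)}$. Summed over all indices, these majorants are at most
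$$D_r=CL^{r-1}(\eta\rho)^{-r}.$$
Each majorant changes by a bounded factor when $x$ moves by at most $1/\beta$ in sup-norm.

Let $B$ be centered Gaussian with covariance $\Gamma$, and let $U$ be centered, square integrable and independent of $B$. With $U_\tau=\sqrt\tau\,U+\sqrt{1-\tau}\,B$, Gaussian integration by parts gives
$$Ef(U)-Ef(B)=\frac12\int_0^1\big\{\tau^{-1/2}E\langle U,\nabla f(U_\tau)\rangle-E\langle\Gamma,\nabla^2f(U_\tau)\rangle\big\}\,d\tau.\tag{14}$$
If $U$ is also Gaussian, with covariance $\Gamma'$, a second integration by parts gives
$$|Ef(U)-Ef(B)|\le D_2\max|\Gamma'-\Gamma|.\tag{15}$$

**LEMMA 10.** (a) *Under the conditions of Theorem 1, $W_n\approx B_\infty$ for the processes restricted to $\mathcal T_p$.*

(b) *Under the conditions of Theorem 2, $W_n\approx B_\infty$, and almost surely $W_n^*\approx B_l$.*

PROOF. In (a) take $L=\log n$. In (b), Lemma 9 allows us to work on $\widetilde T$ with $L=Cp\log n$, because a band for $x\circ\pi$ is a band for the restriction of $x$ to $\widetilde T$. All bounds below are uniform in the band. Their constants may depend on $\eta$.

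(i) *The empirical process.* We use Lindeberg's method in the one-sided form of Rio (1995). Put
$$m=p+\lceil(2L+3\log n)/\gamma\rceil.\tag{16}$$
Let $\xi_i=n^{-1/2}(I_i-G)$ and $\Sigma_i=\xi_1+\dots+\xi_i$, with $\Sigma_i=0$ for $i\le0$. Let $\zeta_i$ be independent copies of $n^{-1/2}B_\infty$, independent of the data, and put $f_i(x)=Ef(x+\zeta_{i+1}+\dots+\zeta_n)$. Then
$$Ef(W_n)-Ef(B_\infty)=\sum_{i=1}^nE\big[f_i(\Sigma_{i-1}+\xi_i)-f_i(\Sigma_{i-1}+\zeta_i)\big].$$

Expand each term to second order at $\Sigma_{i-1}$. Then expand the gradient at $\Sigma_{i-m}$, and move all Hessians to $\Sigma_{i-2m}$. We have $|\Gamma_\infty|\le Cm$, and $E\|B_\infty\|^3\le C\rho^3\le Cm^2$ by Lemma 8 and concentration. So the $i$th term equals
$$E\langle\nabla f_i(\Sigma_{i-m}),\xi_i\rangle+E\langle\nabla^2f_i(\Sigma_{i-2m}),\Xi_i\rangle+O(D_3m^2n^{-3/2}),$$
where
$$\Xi_i=\xi_i\otimes(\Sigma_{i-1}-\Sigma_{i-m})+\tfrac12\xi_i\otimes\xi_i-\Gamma_\infty/(2n).$$

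Apply Lemma 1(a) to each of the at most $e^{2L}$ entries. By (16), both expectations factorize up to $O(n^{-2})$. We have $E\xi_i=0$. For $i>2m$ the symmetric part of $E\Xi_i$ has entries $O(e^{-\gamma(m-p)})$, and for $i\le2m$ its entries are $O(p/n)$. Altogether,
$$|Ef(W_n)-Ef(B_\infty)|=O\big(L^2m^2\rho^{-3}n^{-1/2}+Lm/n\big).$$
This is $O(p^{1/2}n^{-1/2}\log^4n)$ in (a) and $O(p^{5/2}n^{-1/2}\log^4n)$ in (b). Both bounds tend to zero.

(ii) *The bootstrap covariance.* Put $F_j(t)=l^{-1/2}\sum_{i=j+1}^{j+l}(I_i(t)-G(t))$. The covariance $\widehat\Gamma$ of $W_n^*$ is the empirical covariance of $F_0,\dots,F_{n-l}$. We have
$$EF_j(s)F_j(t)=\Gamma_l(s,t),\qquad |F_j(t)|\le\sqrt l,\qquad EF_j(t)^2\le Cp.$$
Thus the variables $F_j(t)$ and $F_j(s)F_j(t)$ are bounded by $l$ and have second moments at most $Clp$.

Apply Lemma 1(b) to their centered versions, with $x=2L+3\log n$ and block size $m'=m+l$, using $\sigma^2\le Cm'lp$. A union bound over $s,t\in\widetilde T$ and the Borel–Cantelli lemma give, almost surely,
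$$\max_{\widetilde T\times\widetilde T}|\widehat\Gamma-\Gamma_l|=O\big(\sqrt{m'lpx/n}+m'lx/n\big)=O(n^{-\varepsilon/4}).\tag{17}$$

(iii) *The bootstrapped process.* Under $P^*$, $W_n^*$ is a sum of $k_n$ i.i.d. centered vectors $\xi_r^*$, bounded by $2l/\sqrt n=o(1/\beta)$. In (14) with $U=W_n^*$ and $B=B_l$, expand the term containing $\xi_r^*$ about the value of $U_\tau$ with $\xi^*_r$ omitted. The majorants of the third derivatives may be evaluated at that point, which is independent of $\xi_r^*$. Hölder's inequality then gives
$$|E^*f(W_n^*)-Ef(B_l)|\le D_2\max|\widehat\Gamma-\Gamma_l|+CD_3\,k_n\max_{t\in\widetilde T}E^*|\xi_1^*(t)|^3 .$$
By (17), $k_nE^*|\xi_1^*(t)|^3\le2ln^{-1/2}\widehat\Gamma(t,t)=O(lpn^{-1/2})$. The right-hand side is therefore
$$O\big(n^{-\varepsilon/4}\log n+lp^{3/2}n^{-1/2}\log^2n\big)=o(1).$$
The exceptional null set depends neither on $\eta$ nor on the band. □

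PROOF OF THEOREM 1. The lower bound follows from Lemmas 3 and 10(a).

For the upper bound it suffices, by Lemma 9, to work on $\widetilde T$. Take $L=\log(2|\widetilde T|)$ and $m$ as in (16), and let $d_m$ be the $L_2$-distance of $B_m$. The majorizing measure theorem [Talagrand (2014), Theorem 2.4.1] and Lemma 8 provide sets $N_r\subset\widetilde T$ with $|N_r|\le2^{2^r}$ and
$$\sup_{t\in\widetilde T}\sum_r2^{r/2}d_m(t,N_r)\le CE\|B_m\|\le C\rho.$$
Let $r_0$ and $r_1$ be the first integers with $2^{r_0}\ge\log p$ and $2^{r_1}\ge2L$. We may take $N_{r_1}=\widetilde T$.

Apply Lemma 1(b), with block size $m$ and $x=2^{r+2}$, to all increments of $W_n$ between $N_{r-1}$ and $N_r$, for $r_0<r\le r_1$. For these increments $\sigma$ is the distance $d_m$. Apply it also, with $r=r_0$, to the values of $W_n$ on $N_{r_0}$, for which $\sigma\le C\sqrt p$. The total exceptional probability is at most
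$$4\sum_{r\ge r_0}2^{2^{r+1}}e^{-2^{r+2}}+C(r_1+1)e^{2L}ne^{-\gamma(m-p)}=o(1).$$
Outside this event, chaining through nearest points gives $\max_{\widetilde T}|W_n|\le C\rho+CmLn^{-1/2}$. The last term is $O(p^2n^{-1/2}\log^2n)=o(\rho)$. □

PROOF OF THEOREM 2. Part (b) follows from Lemmas 3 and 10(b).

For (a), take $B_\infty$ and $B_{2p}$ independent and set
$$\widetilde B=(1-2p/l)^{1/2}B_\infty+(2p/l)^{1/2}B_{2p}.$$
By (1) and (15) on the grid $T$, together with Lemma 2, we have $B_l\approx\widetilde B$. By Lemma 8,
$$E\|\widetilde B-B_\infty\|\le C(p/l)^{1/2}\rho=o(\rho).$$
Lemma 10(b) now gives $W_n^*\approx B_l\approx\widetilde B\approx B_\infty\approx W_n$ almost surely.

If $l/p$ does not tend to infinity, then $p/l\ge\theta>0$ along a subsequence. Choose $z$ with $c(\theta)<z<c(0)$. By (b), the bands $\{\max_{\mathcal T_p}|x|\le z\rho\}$ almost surely violate the definition of $\approx$. □

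## 6. Bootstrapping the Kolmogorov statistic

Let $z_n^*$ be the quantile of $\|W_n^*\|$ under $P^*$ at a fixed level in $(0,1)$. The bootstrap Kolmogorov band for $G$ is centered at the empirical distribution function and has half-width $n^{-1/2}z_n^*$.

**THEOREM 3.** *Assume the conditions of Theorem 2.*

(a) *If $l/p\to\infty$, then $z_n^*/\|W_n\|\to1$ in probability.*

(b) *If $l/p\to0$ and $\alpha(i)^{1/i}\to0$, then $z_n^*/\|W_n\|\to0$ in probability.*

PROOF. By concentration, $\|B_\infty\|=E\|B_\infty\|+o_P(\rho)$. By Lemmas 3 and 8, this mean has exact order $\rho$. Apply Lemma 10(b) to bands of constant width on the rational points of $E^p$. This gives $\|W_n\|=E\|B_\infty\|+o_P(\rho)$.

In (a), Theorem 2 then yields $z_n^*=E\|B_\infty\|+o(\rho)$ almost surely.

In (b), condition (3) can be met with $b=o(\log p)$. So $E\|B_l\|=o(\rho)$ by Lemma 8, and $z_n^*=o(\rho)$ almost surely by Lemma 10(b). □

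Part (a) applies to the stationary autoregressions with absolutely continuous innovations considered by Bühlmann (1994), Section 5. It says that the coverage tends to one if the band is enlarged by any fixed factor, and to zero if it is shrunk by any fixed factor.

Part (b) includes i.i.d. and finitely dependent sequences. For these, if $l=o(p)$, the coverage tends to zero even after enlargement by an arbitrary constant factor.

We have not shown that the unmodified band attains its nominal level when $l/p\to\infty$. That depends on the fluctuations of $\|W_n\|$, which are of smaller order than $\rho$, and it may require longer blocks.
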